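# Optimal Memory Exponents for Local Label Propagation with Many Labels on a Directed Block Model below the Kesten–Stigum Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Talukdar and Cohen's MAD-Sketch propagates $m$ labels through a graph with $O(\log m)$ counters per node, at the price of a small additive error in each score. We ask how much memory a node needs in order to be classified correctly, and we answer this for local algorithms on a directed block model. Each node has $d$ out-neighbors, each drawn from its own class with probability $\lambda$ and otherwise at random. A fraction $\rho\to0$ of the nodes are seeds. We fix $d\lambda^2<1<d\lambda$ and put $\theta=\log_d(d\lambda)$ and $m_*=\rho^{1-1/\theta}$. For $m\le m_*^{1-\epsilon}$, no local algorithm asymptotically beats chance. For $m\ge m_*^{1+\epsilon}$, a linear sketch needs $\Omega(m_*)$ bits per node for constant accuracy, and count-min attains this up to logarithmic factors. Our main result is that, with arbitrary encodings and polylogarithmically many rounds, the optimum is $\sqrt{\rho m_*}$ up to polylogarithmic factors. In particular, there are instances on which, in polylogarithmically many rounds, linear sketches need $\Omega(m)$ bits, a nonlinear method is 99% accurate with $\sqrt m$ bits, and every method with $m^{1/2-\epsilon}$ bits fails.

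## 1 Introduction

Label propagation keeps a score for every label at every node, which is costly when the number of labels $m$ is large. Talukdar and Cohen [15] observed that the updates are linear, so they can be run directly on count-min sketches. For sparse seed labels and a fixed additive error, $O(\log m)$ counters per node suffice. In their experiments, sketches well below the prescribed size still preserved the mean reciprocal rank (MRR). They suggested label skew or community structure as the reason.

A bound on additive error says little about classification when the deciding scores are smaller than the error. This can happen when seeds are rare and a node's own class accounts for few of the seeds around it. Could a better data structure keep the memory logarithmic in that situation? To settle this, one has to consider every way of encoding and updating the state of a node.

We do so for a sparse directed block model with $d\lambda^2<1<d\lambda$, in the local limit, where the number of nodes tends to infinity first. The answer involves two quantities:

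$$m_*=\rho^{-(1/\theta-1)},\qquad s_*=\sqrt{\rho m_*}=\rho^{-(1/(2\theta)-1)},\qquad \theta=\log_d(d\lambda)\in(0,\tfrac12).$$

Learning is impossible when $m\le m_*^{1-\epsilon}$ (Theorem 5). For $m\ge m_*^{1+\epsilon}$, the table gives the bits per node needed for accuracy bounded away from zero.

| | Lower bound | Upper bound |
|---|---|---|
| Arbitrary states, $T$ rounds | $\Omega\big(s_*/(T\log\frac1\rho)\big)$, Theorem 1 | $O(s_*\log m)$ with $T=O(\log^2\frac1\rho)$, Theorem 2 |
| Linear sketches | $\Omega(m_*)$, Theorem 3 | $O(m_*\log m\log\frac1\rho)$ by count-min, Theorem 4 |

In this model, then, count-min is essentially the best linear sketch. Giving up linearity reduces the memory by more than a square root, and no further polynomial saving is possible in polylogarithmically many rounds.

## 2 Related Work

Ravi and Diao [12] replaced the sketches of [15] by lists of $O(1)$ top labels, with a bound on the score error in each iteration. Sarlós et al. [13] proved worst-case space lower bounds for approximating personalized PageRank. These guarantees concern scores, whereas ours concern the true labels.

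Our model is locally a broadcast process on a tree, for which $d\lambda^2=1$ is the Kesten–Stigum bound. Below it, for a fixed alphabet, neither the histogram of the leaves [11] nor sufficiently noisy leaves [7] reveal the root. Mossel [10] showed that reconstruction is nevertheless possible for $d\lambda>1$ and large alphabets. Lee [9] recently proved a noise-robust version for growing alphabets.

The closest algorithm is that of Kanade, Mossel and Schramm [8]. They classify with a vanishing fraction of seeds and sufficiently many labels, by finding two seeds with the same label in different branches. In our model their rule collects on the order of $m_*$ labels at a node. We use their matching rule, applied recursively in the spirit of [10]. Our addition is a schedule that reduces the lists to $O(s_*)$ labels.

The closest lower bound is that of Jain, Koehler, Liu and Mossel [6], who proved a conjecture of Evans et al. [5]: with two labels, messages of bounded size cannot reach the Kesten–Stigum bound. Like them, we use one update rule per level and track the variance of a posterior mean. Bounding what an $s$-bit message retains about a sum of scores is also a known technique in distributed estimation [2]. The new difficulty is that our messages have polynomially many bits, and an algorithm may spend all of them on a few labels. We know of no earlier polynomial memory lower bound for this problem.

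## 3 Preliminaries

### 3.1 The block model

Fix an integer $d\ge2$ and $\lambda\in(0,1)$ with $d\lambda^2<1<d\lambda$, and write $b=d\lambda=d^\theta$. Split $n$ nodes at random into $m\ge2$ equal classes, and let $\sigma_v\in[m]$ be the label of $v$. Each node draws $d$ out-neighbors independently. Each is uniform in the node's own class with probability $\lambda$, and uniform among all nodes otherwise. Each node is independently a *seed* with probability $\rho$. We put $Q_v=\sigma_v$ for seeds and $Q_v=\bot$ for other nodes.

Except with probability at most $md^{2T+2}/n$, exploring $T$ steps from a node meets no node twice. Up to this error, the exploration can be coupled with the following tree process.

Take the infinite $d$-ary tree with root $o$. Each edge is independently *open* with probability $\lambda$. Each open component, or *cluster*, receives an independent uniform label. Seeds are chosen as before. All our results are stated on this tree, which corresponds to letting $n\to\infty$ first.

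Let $Z_h$ be the number of depth-$h$ nodes in the root's cluster. We use two standard facts about this branching process [1, 3].

- $\mathbb EZ_h^k\le C_kb^{hk}$ for every fixed integer $k\ge1$.
- $Z_h\to\infty$ with probability $\zeta>0$, where $1-\zeta=(1-\lambda\zeta)^d$, and otherwise the process dies out.

The second moment method, applied to a $\mathrm{Bin}(Z_h,p)$ variable, gives

$$1-\mathbb E(1-p)^{Z_h}\ \ge\ c\,pb^h\qquad\text{whenever }pb^h\le1.\tag{1}$$

### 3.2 Propagation with bounded memory

An *$(s,T)$-algorithm* keeps a state $M_v^t\in\{0,1\}^s$ at each node. The initial state is a fixed string. In rounds $t=1,\dots,T$, a node $v$ with out-neighbors (children) $v1,\dots,vd$ sets

$$M_v^{t}\leftarrow F_t\big(Q_v,M_{v1}^{t-1},\dots,M_{vd}^{t-1}\big).$$

The rule $F_t$ is arbitrary and is the same at all nodes. It may use the model parameters, private coins, and shared randomness such as hash functions. This covers the MAD-Sketch update and top-label truncation, when they are run along out-edges in finite precision.

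At the end the root ranks the labels, using its state and the randomness. Its *accuracy* is the probability that $\sigma_o$ is ranked first. Its MRR is $\mathbb E[1/\mathrm{rank}(\sigma_o)]$, which is at least the accuracy. A ranking independent of $\sigma_o$ achieves $\mathrm{MRR}_0=\frac1m\sum_{i\le m}\frac1i$.

### 3.3 Linear sketches

An *$s$-bit linear sketch* at the root is a sum $\sum_uc_u(\sigma_u)$ over the seeds $u$ within some finite distance. The sum is taken in an abelian group of order at most $2^s$. The maps $c_u$ and the decoder may depend on shared randomness and on the positions of the seeds, but not on their labels.

MAD-Sketch has this form, up to an additive term that does not depend on the labels. With fixed rational coefficients, $K$ exact counters after $T$ iterations take $s=O(KT)$ bits.

We recall the count-min guarantee [4]. For a nonnegative vector $y$, a sketch of width $\lceil e/\eta\rceil$ and depth $\lceil\ln(1/\delta)\rceil$ gives an estimate of $y_i$ that lies in $[y_i,\,y_i+\eta\|y\|_1]$ with probability at least $1-\delta$.

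### Notation

The seed rate $\rho$ is always sufficiently small, and $o(1)$ refers to $\rho\to0$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$, $\lambda$ and any fixed $\epsilon$. For a signed measure $\nu$, we write $\|\nu\|$ for its $\ell_1$ norm, $\nu(f)$ for the integral of $f$, and $K\nu$ for its image under a Markov kernel $K$. Thus $\|K\nu\|\le\|\nu\|$. In an identity between measures, $O(x)$ denotes a measure of norm $O(x)$.

## 4 List-Match: A Nonlinear Propagation Rule

List-Match maintains a *tag* in $[m]\cup\{\bot\}$ at each node, starting from $Q_v$. It runs in stages. A stage of depth $h$ does the following at every node.

1. Regard the tag as a list, which is empty if the tag is $\bot$.
2. For $h$ rounds, replace the list by the union of the children's lists.
3. In one more round, find the labels that occur in the lists of at least two children. The new tag is a uniformly random such label, or $\bot$ if there is none.

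Lists are truncated at $O(s_*)$ labels.

Suppose a fraction $p$ of the tags are correct. A stage then produces a correct match with probability about $(pb^h)^2$. Making this probability constant in one stage needs $b^h\approx1/p$. It is enough, however, to produce a few times more correct tags than the stage started with, and that needs only $b^h\approx1/\sqrt p$. The lists then have length about $pd^h\approx p^{1-1/(2\theta)}\le s_*$. Section 5.2 gives the exact depths and the proof.

## 5 Analysis

### 5.1 Arbitrary states

We begin with the main lower bound.

**Theorem 1.** *For all $m\ge2$ and $s,T\ge1$, every $(s,T)$-algorithm satisfies*

$$\mathrm{MRR}\ \le\ \mathrm{MRR}_0+\sqrt\rho+C\,\frac{sT\ln(1/\rho)}{s_*}.$$

The proof maintains a large set of labels that the state can barely tell apart. Within this set every update rule is nearly linear (Lemma 1), and posterior means have small variance (Lemma 2). Together these show that one round exposes only an $O(s/s_*)$ fraction of the labels (Lemma 3).

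Fix the shared randomness, so that each $F_t$ is a Markov kernel. For $t\le0$, let $F_t$ return the initial string. Let $P_j^\ell$ be the law of the round-$j$ state of a node with label $\ell$, and let $\bar P_j$ be its average over $\ell\in[m]$. Put $\tau=\sqrt\rho$.

Call $H\subseteq[m]$ *hidden through round $t$* if $\|P_j^\ell-P_j^{\ell'}\|\le\tau$ for all $\ell,\ell'\in H$ and all $j\le t$. In Lemmas 1–3 we assume that $H$ is hidden through round $t$ and that

$$g:=|H|/m\ \ge\ g_0:=(1+d\lambda^2)/2.$$

Write $\mathbb E_\ell$ for the average over $\ell\in H$, and set

$$P_j=\mathbb E_\ell P_j^\ell,\qquad \mu_j^\ell=P_j^\ell-P_j,\qquad R_j=\lambda P_j+(1-\lambda)\bar P_j,\qquad R_j^\ell=R_j+\lambda\mu_j^\ell.$$

Then $R_j\ge gP_j$, and $\|\mu_j^\ell\|\le\tau$ for $j\le t$ and $\ell\in H$. At a node with label $\ell$, the input to $F_{j+1}$ has law

$$\Lambda_j^\ell=\big((1-\rho)\delta_\bot+\rho\delta_\ell\big)\otimes(R_j^\ell)^{\otimes d}.$$

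With $\Lambda_j=\mathbb E_\ell\Lambda_j^\ell$, we have $\mu_{j+1}^\ell=F_{j+1}(\Lambda_j^\ell-\Lambda_j)$. For a signed measure $\nu$ on states, define

$$D_{j,i}\nu=\delta_\bot\otimes R_j^{\otimes(i-1)}\otimes\nu\otimes R_j^{\otimes(d-i)}.$$

We call the inputs other than the state of child $i$ the *side inputs*. They have the following property.

> **(S)** For $j\le t$ and $\ell\in H$, the law of the side inputs under $\Lambda_j^\ell$ is within $2\rho+(d-1)\tau=O(\tau)$ of $\delta_\bot\otimes R_j^{\otimes(d-1)}$.

**Lemma 1.** *For $j\le t$ and $\ell\in H$, we have $\Lambda_j^\ell-\Lambda_j=\lambda\sum_{i=1}^dD_{j,i}\mu_j^\ell+O(\rho)$.*

*Proof.* Replacing the first factor of $\Lambda_j^\ell$ by $\delta_\bot$ costs $2\rho$. Next,

$$(R_j^\ell)^{\otimes d}-R_j^{\otimes d}=\sum_i(R_j^\ell)^{\otimes(i-1)}\otimes\lambda\mu_j^\ell\otimes R_j^{\otimes(d-i)}.$$

Replacing each $R_j^\ell$ on the right by $R_j$ costs $O(\tau^2)=O(\rho)$. Hence

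$$\Lambda_j^\ell=\delta_\bot\otimes R_j^{\otimes d}+\lambda\sum_iD_{j,i}\mu_j^\ell+O(\rho).$$

Subtract the average of this identity over $H$, and use $\mathbb E_\ell\mu_j^\ell=0$. $\square$

For $f:H\to[-1,1]$, put $\mu_j^f=\mathbb E_\ell[f(\ell)\mu_j^\ell]$ and $\varphi_j^f=\mu_j^f/P_j$, with $0/0=0$. This is the centered posterior mean of $f$, given the state and given that the label lies in $H$. In particular $|\varphi_j^f|\le2$ and $P_j(\varphi_j^f)=0$.

**Lemma 2.** *If $\mathbb E_\ell|f(\ell)|\le a$, then $V_j:=P_j\big((\varphi_j^f)^2\big)\le Ca\rho$ for all $j\le t$.*

*Proof.* We have $V_j=0$ for $j\le0$. Fix $j<t$ and let $w=\mu_j^f/R_j$. Since $R_j\ge gP_j$ and $g\ge\frac12$,

$$|w|\le4,\qquad R_j(w)=0,\qquad R_j(w^2)\le V_j/g,\qquad R_j(|w|)=\|\mu_j^f\|\le a\tau.$$

Write $x_i$ for the state of child $i$. In the signed measure $w(x_i)\Lambda_j^\ell$, replace the law of the side inputs as in (S). This costs $O(\tau)R_j^\ell(|w|)$. Averaging over $\ell$, and using $\mathbb E_\ell R_j^\ell=R_j$, gives

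$$w(x_i)\Lambda_j=D_{j,i}\mu_j^f+O(a\rho).$$

Let $W=\sum_iw(x_i)$. By Lemma 1,

$$\mathbb E_\ell\big[f(\ell)(\Lambda_j^\ell-\Lambda_j)\big]=\lambda W\Lambda_j+O(a\rho).$$

Apply $F_{j+1}$ and integrate $\varphi_{j+1}^f$. The left side becomes $V_{j+1}$. If the input is drawn from $\Lambda_j$, the output $M$ has law $P_{j+1}$. Therefore

$$V_{j+1}=\lambda\,\mathbb E\big[W\varphi_{j+1}^f(M)\big]+O(a\rho)\le\tfrac12\lambda^2\,\mathbb EW^2+\tfrac12V_{j+1}+O(a\rho).$$

Now $\mathbb EW^2=dR_j(w^2)+d(d-1)\,\mathbb E_\ell[R_j^\ell(w)^2]$. We have $|R_j^\ell(w)|=\lambda|\mu_j^\ell(w)|\le4\tau$ and $\mathbb E_\ell|R_j^\ell(w)|\le R_j(|w|)\le a\tau$. So the second term is $O(a\rho)$, and

$$V_{j+1}\le(d\lambda^2/g_0)V_j+O(a\rho).$$

Since $d\lambda^2/g_0<1$, the lemma follows. $\square$

Let $h$ be the largest integer with $b^h\le c_0/\tau$, where $c_0\le1$ is a small constant chosen below. Then $1\le h=O(\log\frac1\rho)$ and $\rho d^h=\rho b^{h/\theta}=\Theta(s_*)$.

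**Lemma 3.** *Suppose also that $g\ge1-\frac1{2h}$. Then $A=\{\ell\in H:\|\mu_{t+1}^\ell\|>\tau/2\}$ has at most $Cms/s_*$ elements.*

*Proof.* For a node $u$ at depth $|u|\le h$, write $M_u$ for its state in round $t+1-|u|$. Let $E_u$ be the event that all strict ancestors of $u$ have labels in $H$. Let $K_u(x,\cdot)$ be the law of $M_o$, conditional on $E_u$, when $M_u$ is overwritten by $x$. This kernel is determined by the labels, seeds and coins outside the subtree of $u$, which we call the *outside data*. The kernel $K_o$ is the identity.

*Step 1: unfolding $h$ levels.* Let $|u|<h$ and $j=t-|u|$. Given any outside data satisfying $E_u$, the event $\sigma_u\in H$ has the same probability. That probability is $\lambda+(1-\lambda)g$, or $g$ if $u=o$. So the outside data of $u$ have the same law under $E_{ui}=E_u\cap\{\sigma_u\in H\}$ as under $E_u$.

Given these data and any value of $\sigma_u$ in $H$, property (S) applies to the side inputs at $u$. Hence, for every signed measure $\nu$,

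$$\|K_{ui}\nu-K_uF_{j+1}D_{j,i}\nu\|=O(\tau)\|\nu\|.$$

Taking $\nu=\mu_j^\ell$ and using Lemma 1, we obtain

$$K_u\mu_{j+1}^\ell=\lambda\sum_iK_{ui}\mu_j^\ell+O(\rho)\qquad(\ell\in H).$$

Apply this repeatedly, starting at the root. The errors at depth $k$ have total weight $d^k\lambda^k=b^k$. From now on let $j=t+1-h$. Then

$$\mu_{t+1}^\ell=\lambda^h\nu^\ell+O(\rho b^h),\qquad\text{where }\ \nu^\ell=\sum_{|u|=h}K_u\mu_j^\ell.$$

The implied constant does not depend on $c_0$, and $\rho b^h\le c_0\tau$. Choose $c_0$ so that the error is at most $\tau/4$. For $\ell\in A$ it follows that

$$\|\nu^\ell\|\ \ge\ \frac{\tau}{4\lambda^h}=\frac{\tau d^h}{4b^h}\ \ge\ \frac{\rho d^h}4.\tag{2}$$

*Step 2: passing to one experiment.* Put $a=|A|/|H|$. For each state $y$, define $f_y(\ell)=\mathbf 1_A(\ell)\,\mathrm{sign}\,\nu^\ell(y)$ and $\varphi_y=\varphi_j^{f_y}$. Then

$$\mathbb E_\ell\big[\mathbf 1_A(\ell)\|\nu^\ell\|\big]=\sum_{|u|=h}\sum_{x,y}P_j(x)K_u(x,y)\,\varphi_y(x).\tag{3}$$

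Now run the algorithm on the unconditioned tree. For $|u|=h$, let $I_u$ indicate that $E_u$ holds, the edge above $u$ is closed, and $\sigma_u\in H$. This event has the same probability $\pi$ for each $u$, and

$$\pi\ge(1-\lambda)g^{h+1}\ge(1-\lambda)/4.$$

Given $I_u=1$, the subtree of $u$ is independent of the outside data, so $(M_u,M_o)$ has law $P_j(x)K_u(x,y)$. Define $S_y=\sum_{|u|=h}I_u\varphi_y(M_u)$. The right side of (3) equals $\pi^{-1}\mathbb ES_{M_o}$. Together with (2), this gives

$$a\rho d^h\le C\,\mathbb E\max_yS_y.\tag{4}$$

*Step 3: using the memory bound.* Condition on the labels at depths less than $h$, on the edges down to depth $h$, and on which depth-$h$ labels lie in $H$. This determines all the $I_u$. The states $M_u$ with $I_u=1$ are then independent with law $P_j$.

Let $0<\xi\le\frac12$. Since $e^z\le1+z+z^2$ for $|z|\le1$, Lemma 2 gives $P_j(e^{\xi\varphi_y})\le e^{C\xi^2a\rho}$. There are $2^s$ states $y$, so

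$$\mathbb E\max_yS_y\le\frac1\xi\ln\sum_y\mathbb Ee^{\xi S_y}\le\frac s\xi+C\xi\,a\rho d^h.$$

Take $\xi$ to be a small enough constant that the last term can be absorbed into the left side of (4). Then $a\rho d^h\le Cs$, and so $a\le Cs/s_*$. $\square$

*Proof of Theorem 1.* Let $C_1$ be the constant of Lemma 3. We may assume that $C_1sT/s_*\le\min(1-g_0,\frac1{2h})$, since otherwise the claimed bound exceeds $1$ for suitable $C$.

The set $[m]$ is hidden through round $0$. If $H$ is hidden through round $t$, then $H\setminus A$ is hidden through round $t+1$, by the triangle inequality. Our assumption lets us apply Lemma 3 in each of the $T$ rounds. We end with a set $H$ that is hidden through round $T$ and has $1-g\le C_1sT/s_*$.

Labels outside $H$ contribute at most $1-g$ to the MRR. For $\ell\in H$, replacing $P_T^\ell$ by $P_T$ changes the expected reciprocal rank by at most $\tau$. After this replacement the ranking does not depend on $\ell$, so these labels contribute at most $\mathrm{MRR}_0$. Finally, average over the shared randomness. $\square$

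The theorem also covers updates that read the node's own earlier states, with $sT^2$ in place of $sT$. Indeed, a node's whole history has $sT$ bits and is a function of its coins, its seed observation and its children's histories.

### 5.2 A matching upper bound

Let $\alpha=\Pr[\mathrm{Bin}(d,\lambda\zeta)\ge2]$. This is the probability that the root's cluster is infinite in at least two branches, and it is positive.

**Theorem 2.** *There is $C_0=C_0(d,\lambda)$ such that the following holds for $m\ge C_0m_*$ and every fixed $\epsilon>0$. With suitable stage depths, List-Match is an $(s,T)$-algorithm with $s=O(s_*\log m)$, $T=O(\log^2\frac1\rho)$ and accuracy at least $\alpha-\epsilon-o(1)$.*

*Proof.* We first ignore truncation. At the start of a stage, let $p$ be the probability that a tag is correct, and $q$ the probability that it is a wrong label. By symmetry, neither depends on the node's label. Initially $p=\rho$ and $q=0$.

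Consider a stage of depth $h$, and condition on $\sigma_o$. The children's lists are independent. Each contains $\sigma_o$ with probability at least

$$\eta=\lambda\big(1-\mathbb E(1-p)^{Z_h}\big).$$

Each has expected length at most $(p+q)d^h$. By symmetry, it therefore contains a given wrong label with probability at most $(p+q)d^h/(m-1)$. A union bound over labels and pairs of children shows that some wrong label occurs in two lists with probability at most

$$\beta=d^{2h+2}(p+q)^2/m.$$

The new tags thus satisfy

$$q'\le\beta,\qquad p'\ge\Pr[\mathrm{Bin}(d,\eta)\ge2]-\beta\ge\eta^2-\beta.\tag{5}$$

By (1), there is $c_1\in(0,1]$ with $\eta\ge c_1pb^h$ whenever $pb^h\le1$. Put $p_0=(c_1/(2b))^2$, and suppose that $\rho\le p\le p_0$ and $q\le p$. Choose the least $h$ with $c_1b^h\sqrt p\ge2$. Then $pb^h\le1$, $\eta^2\ge4p$ and $d^h\le Cp^{-1/(2\theta)}$. For large $C_0$,

$$\beta\le Cp\cdot p^{1-1/\theta}/m\le Cp\,m_*/m\le p.$$

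So $p'\ge3p$ and $q'\le p'$. After $O(\log\frac1\rho)$ stages, each of $O(\log\frac1\rho)$ rounds, we have $p>p_0$.

Finish with one stage of large constant depth $h$. As $h\to\infty$, the lower bound $\lambda(1-\mathbb E(1-p_0)^{Z_h})$ on $\eta$ tends to $\lambda\zeta$. For fixed $h$ we have $\beta=o(1)$. So (5) gives the stated accuracy.

It remains to bound the lists. At any one depth, the events that tags differ from $\bot$ are independent, because they are independent given the labels and their probabilities do not depend on the labels. The length of a list is therefore dominated by a binomial variable of mean $(p+q)d^h=O(s_*)$. By a Chernoff bound, it exceeds $Cs_*$ with probability at most $2^{-s_*}$. Only $d^{T+1}=e^{O(\log^2(1/\rho))}$ states influence the output, and $s_*$ is a positive power of $1/\rho$. Truncation thus changes the output with probability $o(1)$. $\square$

### 5.3 Linear sketches

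Linearity is what lets MAD-Sketch update a sketch without decoding it. The next result gives its cost in memory, for any number of rounds.

**Theorem 3.** *For $s\ge1$, every ranking decoded from an $s$-bit linear sketch has $\mathrm{MRR}\le\mathrm{MRR}_0+C(s/m_*)^\theta$.*

*Proof.* Fix the shared randomness and the positions of the seeds. Let $(\sigma'_v)$ be fresh independent uniform labels. For a set $J$ of seeds and $u\in J$, define the mutual information

$$\iota(u,J)=I\Big(\sigma'_u\,;\ \sum_{v\in J}c_v(\sigma'_v)\Big).$$

By independence, $\sum_{u\in J}\iota(u,J)$ is at most the entropy of the sum, which is at most $s$.

For $j\ge1$, let $n_j$ be the number of seeds at depth $j$. Let $J_j$ consist of those whose $d+1$ incident edges are all closed. Each depth-$j$ seed belongs to $J_j$ independently with probability $\kappa=(1-\lambda)^{d+1}$. Hence the numbers $x_u=\mathbb E[\iota(u,J_j)\mid u\in J_j]$ sum to at most $s/\kappa$ over these seeds.

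Now condition on the edges. One seed at a time, replace $c_u(\sigma_o)$ by $c_u(\sigma'_u)$ for the seeds $u$ in the root's cluster. At the end, the sketch is independent of $\sigma_o$.

Consider the replacement of a seed $u$ at depth $j\ge1$. The labels in $J_j$ are uniform and independent of all other labels. The terms outside $J_j\cup\{u\}$ can be generated from $\sigma_o$ and independent randomness. By data processing and Pinsker's inequality, the replacement changes the joint law of $\sigma_o$ and the sketch by at most $\sqrt{2\iota(u,J_j\cup\{u\})}$ in $\ell_1$.

The seed $u$ lies in the root's cluster with probability $\lambda^j$. Given this, $J_j\cup\{u\}$ has the law of $J_j$ given $u\in J_j$. By Jensen's inequality and Cauchy–Schwarz, the expected total change from depth $j$ is at most

$$\lambda^j\min\big(2n_j,\ \sqrt{2sn_j/\kappa}\big).$$

Average over the seeds, using $\mathbb En_j=\rho d^j$. The root itself contributes at most $2\rho$. Thus

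$$\mathrm{MRR}-\mathrm{MRR}_0\le C\sum_{j\ge0}\lambda^j\min\big(\rho d^j,\ \sqrt{s\rho d^j}\big).$$

The terms grow with ratio $d\lambda>1$ until $d^j$ reaches $s/\rho$, and then decay with ratio $\lambda\sqrt d<1$. The sum is $O(\rho(s/\rho)^\theta)=O((s/m_*)^\theta)$. $\square$

The proof allows arbitrary weights on the seeds. It therefore also applies to linear propagation on the undirected $(d+1)$-regular tree, backtracking included. Only the constant changes.

Count-min attains this bound when applied to walks of a fixed length, in the manner of Szummer and Jaakkola [14]. Start with the indicator vector of the label at each seed and the zero vector elsewhere. For $t$ rounds, replace each vector by the sum of the children's vectors. The root obtains the histogram $Y$ of the seed labels at depth $t$.

**Theorem 4.** *Fix $\epsilon>0$, let $m\ge m_*^{1+\epsilon}$, and let $t$ be the least integer with $\rho b^t\ge1$. Ranking by a count-min sketch of $Y$, of width $O(m_*)$ and depth $O(\log m)$, has accuracy at least a positive constant.*

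*Proof.* The number of seeds at depth $t$ is binomial with mean $\rho d^t=\Theta(m_*)$. So $\|Y\|_1\le Cm_*$ with probability $1-o(1)$. In that case the count-min guarantee makes every error less than $1$ with probability $1-1/m$, and $Y$ is recovered exactly.

Fix an integer $k>\max(1/\theta,\,1+1/\epsilon)$. At most $Cm_*$ clusters contain a depth-$t$ seed. The probability that $k$ of them share a label is at most $(Cm_*)^k/m^{k-1}=o(1)$.

Let $j$ be a large constant, and condition on all edges down to depth $j$ being open. This event has constant probability. Every cluster other than the root's now starts at a depth $i>j$. The expected number of them with at least $k$ depth-$t$ seeds is at most

$$\sum_{j<i\le t}d^i\rho^k\,\mathbb EZ_{t-i}^k\le C\sum_{i>j}d^{\,i(1-k\theta)}\le\tfrac14.$$

So with conditional probability at least $\frac34-o(1)$, every wrong label has count less than $k^2$.

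By (1), each of the $d^j$ nodes at depth $j$ independently has an open path down to a depth-$t$ seed with probability at least $cb^{-j}$. The count of $\sigma_o$ therefore dominates a binomial variable of mean $c\lambda^{-j}$. For large $j$, it exceeds $k^2$ with probability at least $\frac34$. Hence $\sigma_o$ is ranked first with conditional probability at least $\frac12-o(1)$. $\square$

### 5.4 Too few labels

Both upper bounds require $m$ to be at least about $m_*$. This exponent cannot be lowered, even with unlimited memory. The proof is a contraction argument of the kind commonly used for non-reconstruction, with a moment of order between $1$ and $2$.

**Theorem 5.** *Fix $\epsilon>0$ and let $m\le m_*^{1-\epsilon}$. Every ranking computed from the observations $Q_v$ within a finite distance of the root has $\mathrm{MRR}\le\mathrm{MRR}_0+o(1)$, uniformly in that distance.*

*Proof.* Choose $r\in(\frac1{1-\theta},2)$ so close to $\frac1{1-\theta}$ that $\rho m^{r-1}=o(1)$. Since $\lambda=d^{\theta-1}$, we have $d\lambda^r<1$. For $x\ge0$, let $\Psi(x)=x^r-1-r(x-1)$. Then

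$$\Psi(1+\lambda(x-1))\le\lambda^r\Psi(x),\qquad \Psi(xy)\le C\big(\Psi(x)+\Psi(y)+\Psi(x)\Psi(y)\big).\tag{6}$$

For the first inequality, both sides and their first derivatives vanish at $x=1$. The second derivatives are ordered because $1+\lambda(x-1)\ge\lambda x$ and $r<2$.

For the second, $\Psi(x)$ is within constant factors of $\omega(|x-1|)$, where $\omega(z)=\min(z^2,z^r)$. Now use $|xy-1|\le|x-1|+|y-1|+|x-1||y-1|$ and $\omega(zz')\le\omega(z)+\omega(z')+\omega(z)\omega(z')$.

For the observations $X$ on a fixed finite set of nodes, put

$$L_X(\ell)=\Pr[X\mid\sigma_o=\ell]/\Pr[X],\qquad \Phi(X)=\mathbb E\Psi(L_X(\ell))=\mathbb EL_X(\ell)^r-1.$$

By symmetry, the law of $L_X(\ell)$ does not depend on $\ell$. If $\Phi(X)\le1$, comparison with $\omega$ gives

$$\mathbb E|L_X(\ell)-1|\le C\sqrt{\Phi(X)}.\tag{7}$$

Let $X$ and $X'$ be independent given $\sigma_o$, with likelihood ratios $L$ and $L'$. Suppose that $L'\ge1-\lambda$ and $U:=\Phi(X)+\Phi(X')\le1$. We claim that

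$$\Phi(X,X')\le U+CU^{3/2}.\tag{8}$$

Write $\langle\cdot\rangle$ for the average over $\ell\in[m]$, and $\tilde{\mathbb E}$ for expectation under the product of the two marginal laws. The joint law has density $N=\langle LL'\rangle\ge1-\lambda$ with respect to this product, and its likelihood ratio is $LL'/N$. Put $\Delta=(1-N)_+\le1$. Using $\tilde{\mathbb E}N=1$ and $N^r\ge1+r(N-1)$, we get

$$\Phi(X,X')=\tilde{\mathbb E}\big[N^{1-r}\big(\langle(LL')^r\rangle-N^r\big)\big]\le\tilde{\mathbb E}\big[(1+C\Delta)\langle\Psi(LL')\rangle\big].$$

By independence, $\tilde{\mathbb E}\langle\Psi(LL')\rangle=U+\Phi(X)\Phi(X')$. Also $1-N=\langle L(1-L')\rangle=\langle L'(1-L)\rangle$. So by (7), both $\tilde{\mathbb E}[\Delta\mid X]$ and $\tilde{\mathbb E}[\Delta\mid X']$ are at most $C\sqrt U$. The second inequality of (6) now gives $\tilde{\mathbb E}[\Delta\langle\Psi(LL')\rangle]\le CU^{3/2}$. This proves (8).

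Let $\Phi_t$ be the value of $\Phi$ for all observations at depths less than $t$, so that $\Phi_0=0$. The observations in one child's subtree have likelihood ratio $1+\lambda(L-1)\ge1-\lambda$, where $L$ is their ratio for the child's own label. By (6), their value of $\Phi$ is at most $\lambda^r\Phi_t$. Combine the $d$ subtrees one at a time by (8). The root's own observation adds at most $\rho m^{r-1}$. Hence, as long as $\Phi_t$ is below a small constant,

$$\Phi_{t+1}\le\rho m^{r-1}+d\lambda^r\Phi_t+C\Phi_t^{3/2}.$$

By induction, $\Phi_t=O(\rho m^{r-1})=o(1)$ for all $t$. By (7), the joint law of $\sigma_o$ and the observations is within $o(1)$ of the product of its marginals. $\square$

### 5.5 An example in terms of the number of labels

Choosing $m$ close to $m_*$ lets us compare these bounds directly with the $O(\log m)$ counters of [15].

**Corollary 1.** *For every $\epsilon\in(0,\frac12)$ there are constants $d,\lambda$ and seed rates $\rho=\rho(m)$ such that, as $m\to\infty$:*

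1. *List-Match has accuracy above $0.99$ with $o(\sqrt m)$ bits per node and $O(\log^2m)$ rounds.*
2. *Every $(s,T)$-algorithm with $s\le m^{1/2-\epsilon}$ and $T=m^{o(1)}$ has $\mathrm{MRR}=o(1)$.*
3. *Every linear sketch with $o(m)$ bits has $\mathrm{MRR}=o(1)$.*

*Proof.* Take $\lambda=10/d$, with $d>100$ so large that $\theta=\log_d10$ satisfies $\theta/(2-2\theta)<\epsilon$. Choose $\rho$ so that $m=C_0m_*$. Then

$$s_*=\Theta\big(m^{1/2-\theta/(2-2\theta)}\big).$$

From $\zeta>0$ and $1-\zeta\le e^{-10\zeta}$ we get $\zeta>0.99$. With $z=(d-1)\lambda\zeta\ge9$, we have $1-\alpha\le(1+z)e^{-z}<0.002$. The three claims now follow from Theorems 2, 1 and 3, respectively. $\square$

## 6 Conclusion

Logarithmic sketches approximate label scores to a fixed additive error, but on the block model studied here they cannot classify in polylogarithmically many rounds. For $d\lambda^2<1<d\lambda$ and $m_*^{1+\epsilon}\le m\le\rho^{-O(1)}$, the optimal memory per node with that many rounds is $\rho^{-(1/\theta-1)+o(1)}$ for linear sketches and $\rho^{-(1/(2\theta)-1)+o(1)}$ for arbitrary states.

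Theorem 1 relies on information moving in one direction through a tree-like neighborhood. We have not proved it for nonlinear algorithms that exchange information back and forth along undirected edges, or for algorithms that run long enough to use the cycles of the graph. It is open whether either can lower the exponent.
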